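# SHARP ENTROPY BOUNDS FOR ADAPTIVE APPROXIMATION ON TRIANGULATIONS AND BINARY SPACE PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive piecewise polynomial approximation is judged by the number $n$ of cells it uses, but a coder must also transmit the cells, and rounding their coordinates costs about $\log n$ bits for each. We show that this cost can be avoided. In every fixed dimension $d$, any triangulation, binary space partition (BSP) or power diagram of the cube with $n$ cells can be described, up to a set of Lebesgue measure $\delta$, by $O(n\log(1/\delta))$ bits. No condition is placed on the shapes of the cells or on the balance of the tree. Consequently, for a fixed polynomial degree, functions approximated by one of these methods at the rate $n^{-\alpha}$ in $L_p$ can be encoded with $N$ bits and $L_q$ error $O(N^{-\alpha})$, for all $\alpha>0$ and $0<q<p\le\infty$. This order is best possible. The same holds for the geometric wavelets of Dekel and Leviatan on volume-balanced trees. We thereby determine the $L_q$ entropy of their geometric B-spaces and, for $p>2$, the minimax rate of denoising. For arbitrary convex partitions the conclusion holds for all $\alpha$ in the plane and for $\alpha<\frac{2}{d-1}(\frac1q-\frac1p)$ in general, and it fails for large $\alpha$ when $d\ge4$. The proof applies the graph container method to packings of ellipsoids. The codes are not claimed to be computationally efficient.

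**Key words.** binary space partitions, geometric wavelets, anisotropic triangulations, nonlinear approximation, metric entropy, graph containers

**AMS subject classifications.** 41A46, 41A15, 41A25, 41A63, 52C17, 94A34

## 1. Introduction.

Adaptive piecewise polynomial approximation replaces a function $f$ on $Q:=[0,1]^d$ by a sum

$$S=\sum_{k=1}^n \mathbf 1_{\Omega_k}P_k, \tag{1.1}$$

in which both the polynomials $P_k$ and the convex cells $\Omega_k$ depend on $f$. The cells may be the simplices of an anisotropic triangulation [9] or the leaves of a binary space partition (BSP) [21]. Thin cells can follow the singularities of $f$, so the error may decay much faster in $n$ than it does on dyadic cubes. In compression, however, the cells must be paid for.

Dekel and Leviatan [11] developed an approximation theory for the BSP method. They introduced geometric wavelets and the geometric B-spaces $\mathcal{GB}^{\alpha,r}_\tau$, which are defined by an infimum over all volume-balanced BSP trees. They proved that functions in such a space are approximated by $n$ terms at the rate $n^{-\alpha}$. At the end of their paper they raise the problem of encoding the geometric side information, and a practical coder was later given in [2]. The underlying mathematical question applies to every method of the form (1.1):

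*Does the rate $n^{-\alpha}$ in the number of cells imply the rate $N^{-\alpha}$ in the number of bits?*

For subtrees of one fixed tree, the works of Birman and Solomjak [3] and of Cohen, Dahmen, Daubechies, and DeVore [7] give a positive answer. They rely on there being only $C^n$ subtrees with $n$ nodes. Hierarchies with finitely many refinement options [8] retain this property by restricting the geometry, and for particular classes of piecewise smooth functions predictive coding is available [6]. When the geometry is free, the usual argument rounds each vertex or cut to a precision $n^{-C}$ and gives $(N/\log N)^{-\alpha}$. Similar logarithms appear in the risk bounds for geometric denoising [12, 13]. To our knowledge, no general bound without this loss was known. For BSPs in dimension $d\ge4$ it cannot be removed by Vapnik–Chervonenkis theory (see Example 2.2).

We show that the answer is nevertheless positive. Fix the dimension and the polynomial degree. For arbitrary triangulations, BSP trees and power diagrams, the sums (1.1) that are bounded by $1$ have $\varepsilon$-entropy in $L_q$, $0<q<\infty$, of order

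$$n\log(1/\varepsilon), \tag{1.2}$$

uniformly in $n$ and in small $\varepsilon$. This is the order obtained when the partition is known in advance. For these methods and for geometric wavelets, we also prove that the unit ball $\mathcal U^\alpha_p$ of the approximation class of order $\alpha$ in $L_p$ has entropy numbers

$$e_N(\mathcal U_p^\alpha)_q\approx N^{-\alpha},\qquad \alpha>0,\quad 0<q<p\le\infty. \tag{1.3}$$

The same holds for the unit ball of $\mathcal{GB}^{\alpha,r}_\tau$, where $p<\infty$ and $1/\tau=\alpha+1/p$. Thus the freedom to choose the tree changes the number of bits by at most a constant factor. For partitions into convex polytopes of unrestricted complexity, (1.3) holds for all $\alpha$ if $d=2$, and for $\alpha<\frac2{d-1}(\frac1q-\frac1p)$ in any dimension. It fails if $d\ge4$ and $\alpha>\frac{8}{q(d-3)}$.

The saving comes from the disjointness of the cells. A square contains about $n^2$ essentially different strips of area $1/n$, but choosing one of them excludes many others. We prove a quantitative form of this for ellipsoids of arbitrary eccentricity in any dimension. If essentially different ellipsoids of comparable volume have total volume $\kappa$, then one of them overlaps at least $c\kappa^{1+1/b}$ others, where $b=b(d)$. Volume alone gives only the order $\kappa$. The extra power allows the container algorithm of Kleitman and Winston [18, 22] to locate all the cells with $O(n)$ bits. It plays the part that the crossing lemma plays in the enumeration of plane graphs [1].

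The later steps also adapt known ideas. Unbalanced trees are handled by a counting version of the spanning tree verification method of Komlós [19] and King [17]. The passage from partitions to functions follows Carl's inequality [5] and its extension to collections of subspaces by Temlyakov [23].

Section 2 defines the families of partitions and bounds their description length. Section 3 proves (1.2) and (1.3). Section 4 treats denoising and the limits of the results.

## 2. Adaptive partitions and the encoding of their geometry.

Throughout, $d\ge2$, $|\cdot|$ is Lebesgue measure, and $\Pi_{r-1}$ denotes the polynomials of total degree less than $r$. Null sets are ignored. The positive constants $C,c$ depend only on $d$ and on whichever of $r,p,q,\alpha,\rho$ are present. We consider four types of families of cells.

- **Type T.** Simplices in $Q$ with disjoint interiors. They need not meet face to face or cover $Q$.
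- **Type B.** The leaves of a finite BSP of $Q$, obtained by cutting $Q$ with a hyperplane and repeating this on the pieces in any way.
- **Type V.** The cells $\{x\in Q: a_k(x)\ge a_j(x)\text{ for all }j\}$ of a power diagram, where the $a_k$ are distinct affine functions. This includes Voronoi diagrams.
- **Type P.** Convex polytopes with disjoint interiors and union $Q$, as in [11, (3.1)].

Two families are *$\delta$-close* if, after adding empty cells and renumbering, $|\bigcup_k(\Omega_k\triangle\Omega_k')|\le\delta$.

**THEOREM 2.1.** *Let $n\ge1$ and $0<\delta\le1/2$.*

1. *For each of the types* T, B, V *there is a list of at most $\exp(Cn\log(1/\delta))$ families of that type, each with at most $n$ cells, such that every family of that type with at most $n$ cells is $\delta$-close to one on the list.*
2. *For type* P *the same holds with a list of at most $\exp(Cn\delta^{-(d-1)/2})$ families of at most $n$ convex sets, not necessarily disjoint.*

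*Example* 2.2. The theorem depends on the measure. For $d\ge4$, intersections of $n-1$ half-spaces shatter a set of $cn\log n$ points [10], and each such intersection is a leaf of a BSP with at most $n$ leaves. For the uniform measure on those points, the list in part 1 would need $\exp(cn\log n)$ members, even for a fixed small $\delta$.

We use two standard counts. A set of at most $m$ elements has at most $(em/t)^t$ subsets of size at most $t$, for real $0<t\le m$. Also, the number of sign vectors without zero entries taken by $m$ linear forms on $\mathbb R^D$ is at most

$$\sum_{j\le D}\binom mj\le\Big(\frac{e(m+D)}{D}\Big)^D. \tag{2.1}$$

For an ellipsoid $E$, let $tE$ be its dilate about its own center. If $E_1\subset E_2$, then

$$tE_1\subset tE_2,\qquad t\ge1. \tag{2.2}$$

Indeed, let $E_2$ be centered at $0$ and $E_1$ at $z$. If $z\pm y\in E_1$, then $z+ty=\frac{t+1}2(z+y)-\frac{t-1}2(z-y)\in tE_2$.

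Call two ellipsoids *alike* if each is contained in the double of the other. Call a family *separated* if no two of its members are alike. Two ellipsoids *overlap* if their interiors meet.

**LEMMA 2.3.** *There are $C_0,b\ge1$, depending only on $d$, with the following property. If $\mathcal E$ is a separated family, $E$ is an ellipsoid, and $0<\lambda\le1$, then at most $C_0\lambda^{-b}$ members $E'\in\mathcal E$ satisfy $|E'|\le2|E|$ and $|E\cap E'|\ge\lambda|E|$.*

*Proof.* The statement is affine invariant, so we take $E$ to be the unit ball $\mathbb B$. Write $E'=z+A\mathbb B$, where $A$ is symmetric with eigenvalues $0<a_1\le\dots\le a_d$. Since $E'$ lies in a slab of width $2a_1$, we have $\lambda|\mathbb B|\le Ca_1$, so $a_1\ge c_1\lambda$. Since $a_1\cdots a_d\le2$, we get $a_d\le C\lambda^{1-d}$. Also $|z|\le1+a_d$. Hence $(z,A)$ lies in a ball of radius $C\lambda^{1-d}$ in a space of dimension $d(d+3)/2$.

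Suppose two such ellipsoids satisfy $|z-z'|+\|A-A'\|\le c_1\lambda$. Then

$$z+A\mathbb B\subset z'+A'\mathbb B+c_1\lambda\mathbb B\subset z'+2A'\mathbb B,$$

and symmetrically, so they are alike. The parameters of distinct members are therefore more than $c_1\lambda$ apart. Comparing volumes in the parameter space proves the lemma with $b=d^2(d+3)/2$. ∎

**LEMMA 2.4.** *Let $\mathcal F$ be a finite separated family of ellipsoids in $Q$, each of volume at least $v$, and put $\kappa:=v\,\#\mathcal F/2$. If $\kappa\ge2C_0$, then some member of $\mathcal F$ overlaps at least $c\kappa^{1+1/b}$ other members.*

*Proof.* For $k\ge0$ let $\mathcal F_k$ consist of the members with volume in $[2^kv,2^{k+1}v)$. For some $k$ we have $\#\mathcal F_k\ge2^{-k-1}\#\mathcal F$, and then the total volume $w$ of $\mathcal F_k$ is at least $\kappa$. By the Cauchy–Schwarz inequality,

$$\sum_{E,E'\in\mathcal F_k}|E\cap E'|=\int_Q\Big(\sum_{E\in\mathcal F_k}\mathbf 1_E\Big)^2\ge w^2 .$$

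Hence some $E\in\mathcal F_k$ satisfies $\sum_{E'\in\mathcal F_k}|E\cap E'|\ge\kappa|E|$.

Define $\lambda\le1$ by $C_0\lambda^{-b}=\kappa/2$. By Lemma 2.3, the terms of size at least $\lambda|E|$ contribute at most $\kappa|E|/2$ to this sum. They include the term $E'=E$. So there are at least $\kappa/(2\lambda)=c\kappa^{1+1/b}$ other nonzero terms. ∎

The next lemma is the main step. It applies to arbitrary convex bodies.

**LEMMA 2.5.** *Let $n\ge1$ and $0<\delta\le1/2$. There is a list of at most $\exp(Cn\log(1/\delta))$ sequences $(E_1,\dots,E_k)$, $k\le n$, of nonoverlapping ellipsoids in $Q$ with the following property. Any $k\le n$ convex bodies in $Q$ with disjoint interiors and volumes at least $\delta/n$ can be numbered so that, for a sequence on the list,*

$$E_i\subset\Omega_i\subset4dE_i,\qquad 1\le i\le k. \tag{2.3}$$

*Proof.* By John's theorem [16], every convex body $\Omega$ contains an ellipsoid $J(\Omega)$ with $\Omega\subset dJ(\Omega)$. Consider the ellipsoids $\frac12J(\Omega)$ for $\Omega\subset Q$ with $|\Omega|\ge\delta/n$. Their volumes are at least $v:=(2d)^{-d}\delta/n$. By Lemma 2.3, applied to a ball $E\supset Q$, separated families of them have bounded size. Fix a maximal separated family $\mathcal E$ and a linear order on it.

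For each such $\Omega$, some $E\in\mathcal E$ is alike to $\frac12J(\Omega)$. Then $E\subset J(\Omega)\subset\Omega$, and (2.2) gives $\Omega\subset 2d\cdot\frac12J(\Omega)\subset4dE$. Bodies with disjoint interiors give nonoverlapping ellipsoids. It therefore suffices to count the sets $I\subset\mathcal E$ of at most $n$ nonoverlapping ellipsoids.

Put $m:=2/v=Cn/\delta$, $\kappa_0:=C_1\delta^{-2b}$, and $s_0:=\kappa_0m$, where $C_1=C_1(d)\geq 2C_0$ is large. We describe $I$ by the following procedure. Start with $\mathcal F=\mathcal E$. As long as $\#\mathcal F>s_0$, do the following.

- Take the first $E\in\mathcal F$ that overlaps the largest number of members of $\mathcal F$.
- Record whether $E\in I$, and delete $E$ from $\mathcal F$.
- If $E\in I$, also delete every member of $\mathcal F$ that overlaps $E$. None of these belongs to $I$.

When the procedure stops, record $I\cap\mathcal F$. The answers allow one to replay the procedure, so the record determines $I$.

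For $l\ge0$ put $\kappa_l:=2^l\kappa_0$. Let phase $l$ consist of the steps that begin with $\kappa_lm<\#\mathcal F\le2\kappa_lm$. This phase has at most $2\kappa_lm$ steps. By Lemma 2.4, each positive answer in it deletes at least $\Delta_l:=c\kappa_l^{1+1/b}$ ellipsoids, and $\Delta_l\ge1$ if $C_1$ is large. So the phase contains at most $2\kappa_lm/\Delta_l$ positive answers. Their positions determine the phase, and the logarithm of the number of possibilities is at most

$$\frac{2\kappa_lm}{\Delta_l}\log(e\Delta_l)\le Cm\,\kappa_l^{-1/(2b)}.$$

The sum over all $l\geq0$ is at most $Cm\kappa_0^{-1/(2b)}\le Cm\delta\le Cn$. Finally, there are at most $(es_0/n)^n$ choices for $I\cap\mathcal F$, and $s_0/n=C\delta^{-1-2b}$. ∎

We call a sequence that satisfies (2.3) a *frame* for the cells. Once a frame is known, a typical point can belong to only a few cells. For a BSP we must still specify which cut separates two given cells, and we cannot afford to transmit the tree with its numbered leaves. The following lemma supplies what is needed. Its proof is adapted from [17, 19].

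Let $\Gamma$ be a multigraph without loops, with distinct real weights $w$ on its edges. For distinct vertices $i,j$ in one component, let $\mu(i,j)$ be the minimum, over all paths from $i$ to $j$, of the largest weight on the path. For an edge $e$ with endpoints $i,j$, let $\beta_w(e)$ be the edge of weight $\mu(i,j)$.

**LEMMA 2.6.** *Suppose $\Gamma$ has at most $k$ vertices and at most $M$ edges, where $1\le k\le M$. As $w$ varies, there are at most $(CM/k)^{Ck}$ different maps $\beta_w$, and each takes at most $2k$ values.*

*Proof.* Discard isolated vertices, and let $k_0\le k$ vertices remain. If $k_0=0$ there is nothing to prove. Let $e_i$ be the lightest edge at the vertex $i$. The number of possibilities for $(e_i)$ is at most

$$\prod_i\deg i\le(2M/k_0)^{k_0}\le(2eM/k)^k.$$

Contract the edges $e_i$ and delete loops. The resulting multigraph $\Gamma'$ has at most $k/2$ vertices. If $i\ne j$ are connected in $\Gamma$ and have images $i',j'$ in $\Gamma'$, we claim that

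$$\mu(i,j)=\max\{w(e_i),\,w(e_j),\,\mu'(i',j')\}, \tag{2.4}$$

where the last term is omitted if $i'=j'$.

The inequality $\ge$ is clear. For the converse, start at a vertex $u$ and repeatedly follow the lightest edge at the current vertex. The weights do not increase, and the walk ends on an edge that is lightest at both of its endpoints. This edge is the same for all vertices with the same image as $u$, and it is reached through weights at most $w(e_u)$. Moreover, $w(e_u)\le w(e)$ for every edge $e$ at $u$. An optimal path in $\Gamma'$ therefore lifts to a walk from $i$ to $j$ with weights bounded by the right side of (2.4).

By (2.4), $\beta_w(e)$ is the heaviest of $e_i$, $e_j$ and, when it is defined, $\beta'_w(e)$. By induction, $\beta'_w$ takes at most $k$ values. Hence, given $(e_i)$ and $\beta_w'$, all these candidates lie in a known set of at most $2k$ edges. The map $\beta_w$ is then determined by at most $3M$ comparisons among their weights, and by (2.1) these have at most $(CM/k)^{2k}$ outcomes. Iterating, the logarithm of the number of maps is at most

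$$\sum_{t\ge0}3k2^{-t}\log(C2^tM/k)\le Ck\log(CM/k).\qquad∎$$

*Proof of Theorem 2.1.* It suffices to obtain $3\delta$-closeness.

*Step 1: small cells.* We first arrange that all cells have volume at least $\delta/n$. For types T and P, discard the smaller cells. For type V, delete the affine function of a small cell. For type B, delete a small leaf together with the cut of its parent, and let the subtree of its sibling take the place of the parent. In the last two cases the type is preserved and the other cells absorb the deleted one, and we repeat until no small cell remains. Each deletion affects a set of measure less than $\delta/n$, so the new family is $\delta$-close to the old one.

By Lemma 2.5, we may now fix a frame $(E_1,\dots,E_k)$ and consider only the numbered families that satisfy (2.3).

*Step 2: type* P. By Bronshtein's theorem [4] (see also [14, Theorem 8.4.1]), the convex subsets of a fixed ball have a $\delta$-net of size $\exp(C\delta^{-(d-1)/2})$ for the distance $|\Omega\triangle\Omega'|$. By affine invariance, each $\Omega_i\subset4dE_i$ is within $\delta|E_i|$ of one of that many convex sets. Since $\sum|E_i|\le1$, part 2 follows.

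*Step 3: reduction to finitely many points.* For the other types, put $L(x):=\{i:x\in4dE_i\}$. Then $\int_Q\#L(x)\,dx\le(4d)^d$, so

$$G:=\{x\in Q:\#L(x)\le(4d)^d/\delta\}$$

satisfies $|Q\setminus G|\le\delta$. A family gives each point a label, namely the index of its cell, or $0$ if there is none. A nonzero label of $x$ belongs to $L(x)$.

Suppose that $Z\ge2$ families are given, any two of which label a subset of $G$ of measure greater than $\delta$ differently. We shall prove

$$\log Z\le Cn\log(1/\delta). \tag{2.5}$$

A maximal such collection then supplies the required list for this frame.

Choose $m:=\lceil2\delta^{-1}\log Z\rceil$ independent uniform points in $Q$. The probability that some two of the families agree at all the chosen points in $G$ is at most $\binom Z2e^{-\delta m}<1$. Hence there is a set $\Xi\subset G$ of at most $m$ points on which the $Z$ labelings are distinct. We may assume that $\Xi$ avoids the finitely many hyperplanes that define these families. There is an integer $M$ with $n\le M\le n+C\delta^{-2}m$ such that $\sum_{x\in\Xi}(\#L(x))^2\le M$.

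*Step 4: counting labelings.* We claim that

$$Z\le(CM/n)^{Cn}. \tag{2.6}$$

For type T, write $\Omega_i=\{h_{i,0}\ge0,\dots,h_{i,d}\ge0\}$ with affine $h_{i,l}$. The labels on $\Xi$ are determined by the signs of $h_{i,l}(x)$ for $x\in\Xi$ and $i\in L(x)$. These are at most $(d+1)M$ linear forms in at most $(d+1)^2n$ coefficients, so (2.1) gives (2.6). For type V, argue in the same way with the signs of $a_i(x)-a_j(x)$ for distinct $i,j\in L(x)$.

For type B, let $\Gamma$ be the graph on $\{1,\dots,k\}$ in which $i$ and $j$ are adjacent if both belong to some $L(x)$, $x\in\Xi$. It has at most $M$ edges and does not depend on the BSP. Given a BSP, let $\nu(e)$ be the lowest common ancestor of the two leaves joined by $e$. Order the nodes of the tree so that each comes after its descendants. Choose distinct weights such that $w(e)<w(e')$ whenever $\nu(e)$ precedes $\nu(e')$. Then

$$\nu(\beta_w(e))=\nu(e). \tag{2.7}$$

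To see this, let $e=ij$. The edge $e$ is itself a path from $i$ to $j$, so $\nu(\beta_w(e))$ does not come after $\nu(e)$. On the other hand, every path from $i$ to $j$ has an edge $e'$ that leaves the subtree of the child of $\nu(e)$ containing $i$. For this edge, $\nu(e')$ is $\nu(e)$ or an ancestor of it. So $\nu(\beta_w(e))$ does not precede $\nu(e)$ either.

By Lemma 2.6, there are at most $(CM/n)^{Cn}$ possibilities for $\beta:=\beta_w$. Fix one. For each of its at most $2n$ values $e$, let $h_e$ be an affine function that defines the cut at $\nu(e)$. By (2.7), the zero set of $h_{\beta(ij)}$ separates $\Omega_i$ from $\Omega_j$. The center $z_i$ of $E_i$ is interior to $\Omega_i$. Consequently, the label of $x\in\Xi$ is the unique $i\in L(x)$ such that

$$h_{\beta(ij)}(x)\,h_{\beta(ij)}(z_i)>0\qquad\text{for all }j\in L(x)\setminus\{i\}.$$

The labeling is thus determined by the signs of at most $3M$ fixed linear forms in at most $2(d+1)n$ coefficients. Again (2.1) gives (2.6).

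Finally, put $u:=n^{-1}\log Z$. Then (2.6) yields $u\le C\log\big(C\delta^{-3}(1+u)\big)$, and (2.5) follows. ∎

In summary, the geometry is encoded as follows.

1. Remove the cells of volume less than $\delta/n$.
2. Replace each remaining cell by an ellipsoid from the fixed family $\mathcal E$.
3. Transmit the set of ellipsoids by the procedure of Lemma 2.5.
4. Transmit the index of a nearby family on the list attached to that frame.

## 3. Entropy of the approximation classes.

For $X\in\{\mathrm T,\mathrm B,\mathrm V,\mathrm P\}$, let $\Sigma_n^X$ be the set of sums (1.1) with $P_k\in\Pi_{r-1}$ over families of type $X$ with at most $n$ cells. We add a fifth type for geometric wavelets. Fix $3/4<\rho<1$. As in [11], a BSP tree belongs to $\mathrm{BSP}(\rho)$ if $|\Omega'|\le\rho|\Omega|$ whenever $\Omega'$ is a child of $\Omega$. Let $\Sigma_n^{\mathrm W}$ consist of the sums (1.1) whose at most $n$ cells are arbitrary nodes, possibly nested, of one such tree. The tree may depend on the sum. Every $n$-term geometric wavelet sum on such a tree belongs to $\Sigma_n^{\mathrm W}$.

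Put $\Sigma_0^X:=\{0\}$, and define

$$\sigma_n^X(f)_p:=\inf_{S\in\Sigma_n^X}\|f-S\|_p,\qquad \mathcal U_p^\alpha(X):=\{f\in L_p(Q):\sigma_n^X(f)_p\le(n+1)^{-\alpha},\ n\ge0\}.$$

The partitions used for different $n$ need not be related. The entropy number $e_N(K)_q$ is the infimum of the radii $\varepsilon$ for which $2^N$ balls in $L_q(Q)$ cover $K$. It is the smallest worst-case error achievable on $K$ with $N$ bits.

For $0<p<\infty$ and $1/\tau=\alpha+1/p$, the smoothness measure of [11] is

$$(f)_{\mathcal{GB}^{\alpha,r}_\tau}:=\inf_{\mathcal P\in\mathrm{BSP}(\rho)}\Big(\sum_{\Omega\in\mathcal P}\big(|\Omega|^{-\alpha}\omega_r(f,\Omega)_\tau\big)^\tau\Big)^{1/\tau},$$

where $\omega_r(f,\Omega)_\tau$ is the modulus of smoothness of order $r$ in $L_\tau(\Omega)$. Let $\mathcal G_p^\alpha$ be the set of $f$ with $\|f\|_p+(f)_{\mathcal{GB}^{\alpha,r}_\tau}\le1$. The Jackson estimate [11, Theorem 3.6] gives $\sigma_n^{\mathrm W}(f)_p\le Cn^{-\alpha}$ on this set, that is,

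$$\mathcal G_p^\alpha\subset C\,\mathcal U_p^\alpha(\mathrm W). \tag{3.1}$$

**THEOREM 3.1.** *Let $0<q<p\le\infty$, $\theta:=1/q-1/p$, and $\alpha>0$. Assume one of the following:*

(a) *$X\in\{\mathrm T,\mathrm B,\mathrm V,\mathrm W\}$, or $X=\mathrm P$ and $d=2$;*

(b) *$X=\mathrm P$ and $\alpha<2\theta/(d-1)$.*

*Then for every $N\ge1$ there is a set $\mathcal C_N\subset\Sigma_N^X$ of at most $2^N$ functions such that*

$$\min_{g\in\mathcal C_N}\|f-Ag\|_q\le CAN^{-\alpha} \tag{3.2}$$

*whenever $f\in L_p(Q)$ and $A\ge\max_{0\le n\le N}(n+1)^\alpha\sigma_n^X(f)_p$.*

In particular, the decoded function is itself a piecewise polynomial of the given type.

**THEOREM 3.2.** *Under the assumptions of Theorem 3.1, $e_N(\mathcal U_p^\alpha(X))_q\approx N^{-\alpha}$. Moreover, $e_N(\mathcal G_p^\alpha)_q\approx N^{-\alpha}$ for all $\alpha>0$ and $0<q<p<\infty$.*

**THEOREM 3.3.** *Let $X\in\{\mathrm T,\mathrm B,\mathrm V\}$ and $0<q<\infty$. For all $n\ge1$ and $0<\varepsilon\le\varepsilon_0(d,q)$, the logarithm of the number of $L_q$ balls of radius $\varepsilon$ needed to cover $\{S\in\Sigma_n^X:\|S\|_\infty\le1\}$ is $\approx n\log(1/\varepsilon)$.*

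The proofs rest on two lemmas. We say that a set of functions has *$\delta$-complexity $(H,D)$*, where $D\geq1$, if there are at most $e^H$ linear spaces of measurable functions, each of dimension at most $D$, with the following property: every function in the set agrees, outside a set of measure at most $\delta$, with an element of one of these spaces.

**LEMMA 3.4.** *Let $n\ge1$, $0<\delta\le1/2$, and $\ell:=\log(1/\delta)$. Then $\Sigma_n^X$ has $\delta$-complexity*

- *$(Cn\ell,\ Cn)$ if $X\in\{\mathrm T,\mathrm B,\mathrm V\}$, or if $X=\mathrm P$ and $d=2$;*
- *$(Cn\ell^2,\ Cn\ell)$ if $X=\mathrm W$;*
- *$(Cn\delta^{-(d-1)/2},\ Cn)$ if $X=\mathrm P$.*

*Proof.* With each family $(\Omega_k')$ on a list of Theorem 2.1 associate the space of all sums $\sum\mathbf 1_{\Omega'_k}P_k$. This settles T, B, V and the last assertion.

In a partition of the square into $n$ convex polygons, join two cells if they share a segment. The resulting graph is planar, and a cell has at most four more sides than neighbors. The cells thus have at most $10n$ sides in total, so $\Sigma_n^{\mathrm P}\subset\Sigma_{10n}^{\mathrm T}$ when $d=2$.

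Now let $S\in\Sigma_n^{\mathrm W}$. Discard the terms whose nodes have volume less than $\delta/(2n)$. This changes $S$ on a set of measure at most $\delta/2$. The nodes with volume in $(\rho^{j+1},\rho^j]$ have disjoint interiors, so there are at most $\rho^{-j-1}$ of them. Hence the tree has at most $Cn$ nodes of volume at least $1/n$. Each retained node has at most $C\ell$ ancestors of volume less than $1/n$. Splitting exactly the proper ancestors of the retained nodes gives a BSP with at most $Cn\ell$ leaves, and the retained sum is a polynomial on each leaf. Apply the case B with $\delta/2$. ∎

**LEMMA 3.5.** *Let $0<q<p\le\infty$, $\theta=1/q-1/p$, and $0<\delta\le1/2$. Suppose $\mathcal S$ has $\delta$-complexity $(H,D)$ and $\|S\|_p\le R$ for all $S\in\mathcal S$. Then $\mathcal S$ can be covered by $\exp(H+CD\log(1/\delta))$ balls in $L_q$ of radius $CR\delta^\theta$.*

*Proof.* Put $M:=R\delta^{-1/p}$ and $[g]:=\max\{-M,\min\{M,g\}\}$. If $p<\infty$, then

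$$\|S-[S]\|_q^q\le\int_{|S|>M}|S|^q\le M^{q-p}R^p=(R\delta^\theta)^q.$$

If $p=\infty$, then $S=[S]$. If $y$ agrees with $S$ outside a set of measure $\delta$, then $\|[S]-[y]\|_q\le2M\delta^{1/q}=2R\delta^\theta$.

It remains to cover $\{[y]:y\in Y\}$ for one linear space $Y$ of dimension at most $D$. This class has pseudo-dimension at most $D$. Haussler [15] proved that a class of $[0,1]$-valued functions of pseudo-dimension at most $D$ has at most $e(D+1)(2e/t)^D$ members that are pairwise more than $t$ apart in $L_1$ of a probability measure, for $0<t\leq1$. Rescale and take $t=\delta^{\max\{1,1/q\}}$. This gives a net of $\exp(CD\log(1/\delta))$ functions bounded by $M$, with $L_1$ radius $2Mt$. Its $L_q$ radius is at most $2M\delta^{1/q}=2R\delta^\theta$. ∎

*Proof of Theorem 3.1.* By homogeneity we may take $A=1$. Lemma 3.4 shows that $\Sigma_n^X$ has $\delta$-complexity $(H,D)$ with

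$$H+D\log(1/\delta)\le Cn\delta^{-s}. \tag{3.3}$$

In case (a) any $s>0$ is allowed, with $C$ depending on $s$. In case (b) we take $s=(d-1)/2$. In both cases we may assume $\alpha s<\theta$ and fix $\lambda$ with $\alpha/\theta<\lambda<1/s$.

Let $J\ge0$ be an integer with $2^J\le N$. For each $f$ as in the theorem and $0\le j\le J$, choose $S_j\in\Sigma_{2^j}^X$ with $\|f-S_j\|_p\le2\cdot2^{-j\alpha}$, and put $S_{-1}:=0$. Then

$$S_J=\sum_{j=0}^J(S_j-S_{j-1}),\qquad\|S_j-S_{j-1}\|_p\le C2^{-j\alpha}.$$

The common refinement of the partitions of $S_j$ and $S_{j-1}$ may have far more than $2^j$ cells, but we need only add the corresponding linear spaces. If $\Sigma_{2^j}^X$ has $(\delta/2)$-complexity $(H,D)$, then the set of differences of its elements has $\delta$-complexity $(2H,2D)$.

Take $\delta_j:=\frac12\,2^{-\lambda(J-j)}$. By (3.3) and Lemma 3.5, the differences $S_j-S_{j-1}$, for all admissible $f$, lie in at most

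$$\exp(C2^j\delta_j^{-s})\le\exp\big(C2^J2^{-(1-\lambda s)(J-j)}\big)$$

balls in $L_q$ of radius

$$C2^{-j\alpha}\delta_j^\theta\le C2^{-J\alpha}2^{-(\lambda\theta-\alpha)(J-j)}.$$

Both $1-\lambda s$ and $\lambda\theta-\alpha$ are positive. We sum over $j$, using the triangle inequality for $\|\cdot\|_q^{\min\{q,1\}}$. It follows that all the functions $S_J$ lie in at most $2^{C_22^J}$ balls of radius $C2^{-J\alpha}$, with a constant $C_2\ge1$.

If $N<C_2$, take $\mathcal C_N=\{0\}$. Otherwise let $J$ be the largest integer with $C_22^J\le N$. From each ball that contains some $S_J$ choose one, and let $\mathcal C_N$ consist of the chosen functions. Since $\|f-S_J\|_q\le\|f-S_J\|_p\le CN^{-\alpha}$, we obtain (3.2). ∎

For the lower bounds we use the Varshamov–Gilbert bound [24, Lemma 2.9]: for $m\ge8$, the cube $\{0,1\}^m$ contains $2^{m/8}$ points at mutual Hamming distance at least $m/8$.

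*Proof of Theorem 3.2.* The upper bounds follow from Theorem 3.1 and (3.1). For the lower bounds, divide $Q$ into $n=2^{dm}$ congruent dyadic cubes $I$, and put

$$f_\omega:=c\,n^{-\alpha}\sum_I\omega_I\mathbf 1_I,\qquad\omega\in\{0,1\}^n. \tag{3.4}$$

For every $X$ these functions belong to $\Sigma_{d!\,n}^X$, and they are bounded by $cn^{-\alpha}$. So they belong to $\mathcal U_p^\alpha(X)$ if $c$ is small.

They also belong to $\mathcal G_p^\alpha$ if $c$ is small. Indeed, the dyadic BSP has $2^j$ nodes of volume $2^{-j}$ in generation $j$. The modulus of $f_\omega$ on such a node vanishes if $j\ge dm$, and is at most $Cc\,n^{-\alpha}2^{-j/\tau}$ otherwise. Therefore

$$(f_\omega)^\tau_{\mathcal{GB}^{\alpha,r}_\tau}\le Cc^\tau n^{-\alpha\tau}\sum_{j<dm}2^{j\alpha\tau}\le Cc^\tau.$$

Take the least $n=2^{dm}>8N$. More than $2^N$ of the functions (3.4) are at mutual $L_q$ distance at least $c'n^{-\alpha}$, which gives both lower bounds. ∎

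*Proof of Theorem 3.3.* For the upper bound, apply Lemmas 3.4 and 3.5 with $p=\infty$ and $\delta=c\varepsilon^q$.

For the lower bound, divide $Q$ into $m=\lfloor n^{1/d}\rfloor^d$ congruent cubes. In case T, replace each cube by a corner simplex. The class contains all step functions on these cells with values in $[-1,1]$. The coefficient vectors of those that lie in one ball of radius $\varepsilon$ belong to a translate of $\{a\in\mathbb R^m:m^{-1}\sum|a_i|^q\le(C\varepsilon)^q\}$. This set has volume at most $(C'\varepsilon)^m$, with $C'=C'(d,q)$. So at least $(2/(C'\varepsilon))^m$ balls are needed. ∎

The assumption $q<p$ cannot be dropped. A fixed multiple of $|I|^{-1/p}\mathbf 1_I$ belongs to $\mathcal U_p^\alpha(X)$ for every dyadic cube $I$, so this class is not even totally bounded in $L_p$.

## 4. Applications and discussion.

Geometric wavelets were also proposed in [11] for denoising. Suppose we observe $dY=f\,dx+\eta\,dW$ on $Q$, where $dW$ is Gaussian white noise and the noise level $0<\eta\le1$ is known.

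**THEOREM 4.1.** *Let $2<p\le\infty$ and $\alpha_*>0$, and let $X$ be as in Theorem* 3.1(a). *There is an estimator $\hat f$ such that, for every $f\in L_p(Q)$,*

$$\mathbb E\|\hat f-f\|_2^2\le C\inf_{N\ge1}\Big\{\max_{0\le n\le N}\Big(\frac{n+1}N\Big)^{2\alpha_*}\sigma_n^X(f)_p^2+\eta^2N\Big\}, \tag{4.1}$$

*where $C$ may depend on $\alpha_*$. For every $0<\alpha\le\alpha_*$ it attains the minimax risk over $\mathcal U_p^\alpha(X)$ up to a constant factor, and this risk is $\approx\eta^{4\alpha/(2\alpha+1)}$. If $X=\mathrm W$ and $p<\infty$, the same is true over $\mathcal G_p^\alpha$.*

*Proof.* We use the Gaussian model selection theorem of Birgé and Massart [20, Theorem 4.2]. Given countably many finite-dimensional subspaces $F\subset L_2$ and weights $x_F>0$ with $\sum e^{-x_F}\le1$, it provides a penalized least squares estimator with

$$\mathbb E\|\hat f-f\|_2^2\le C\inf_F\{\operatorname{dist}(f,F)^2+\eta^2(1+\dim F+x_F)\}.$$

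Take the sets $\mathcal C_N$ of Theorem 3.1 for $q=2$ and the exponent $\alpha_*$. Use the spaces $F=\mathbb Rg$ for $g\in\mathcal C_N$, $N\ge1$, with $x_F=N\log2+2\log(N+1)$. Then (3.2) gives (4.1).

For $f\in\mathcal U_p^\alpha(X)$, the expression in braces in (4.1) is at most $C(N^{-2\alpha}+\eta^2N)$. The choice $N\approx\eta^{-2/(2\alpha+1)}$ gives the stated rate, and (3.1) covers $\mathcal G_p^\alpha$.

For the lower bound, use (3.4) with the least $n=2^{dm}\ge\eta^{-2/(2\alpha+1)}$. Changing one bit $\omega_I$ moves $f_\omega$ by $cn^{-\alpha-1/2}\le\eta$ in $L_2$, and these moves are mutually orthogonal. Assouad's lemma [24, Theorem 2.12] bounds the risk from below by $c'n\cdot n^{-2\alpha-1}$. ∎

We next show that Theorem 3.1(b) needs some restriction on $\alpha$. For $d\ge4$, general convex partitions can store information in the contacts between pairs of cells.

**THEOREM 4.2.** *Let $d\ge4$, $\alpha>0$, $0<q<p\le\infty$, and $\gamma:=8/(q(d-3))$. Then*

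$$e_N(\mathcal U_p^\alpha(\mathrm P))_q\ge cN^{-(\alpha+\gamma)/2}.$$

*In particular,* (1.3) *fails for type* P *when $\alpha>\gamma$.*

*Proof.* Let $u$ be the piecewise linear interpolant of $t^2$ at the integers. For $x\in\mathbb R^m$ put $g(x):=\sum_lu(x_l)$. Given $n\ge3$, let $L:=\lceil n^{1/m}\rceil+1$ and

$$R:=[0,L]^m\times[0,mL^2+1],\qquad K:=\{(x,t)\in R:t\ge g(x)\}.$$

The set $K$ is a convex polytope, and $R\setminus K$ splits into $L^m\le Cn$ convex polytopes.

For $i\in\{1,\dots,L-1\}^m$ put $\ell_i(x,t):=2i\cdot x-|i|^2+\frac12-t$. Since

$$g(x)-2i\cdot x+|i|^2=g(x-i)\ge\|x-i\|_1,$$

the caps $K\cap\{\ell_i>0\}$ are disjoint. Each is the image of the set $\{\|x\|_1\le t<\frac12\}$ under a volume-preserving affine map that turns $\frac12-t$ into $\ell_i$. There are between $n$ and $Cn$ caps.

Carry out this construction with $m=m_1:=\lfloor(d-2)/2\rfloor$, and again with $m=m_2:=\lceil(d-2)/2\rceil$. Denote the objects of the second construction by $R',K',\ell_j'$. The complement of $K\times K'$ in the $d$-dimensional box $R\times R'$ splits into $Cn$ convex polytopes. For a matrix $\omega$ with entries $\omega_{ij}\in\{1,2\}$, define the following convex polytopes in $K\times K'$:

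$$A_i:=\{\ell_i\ge0,\ \ell_i\ge\omega_{ij}\ell_j'\ \ \forall j\},\qquad B_j:=\{\ell_j'\ge0,\ \omega_{ij}\ell_j'\ge\ell_i\ \ \forall i\},$$

$$O:=\{\ell_i\le0,\ \ell'_j\le0\ \ \forall i,j\}.$$

At any point of $K\times K'$, at most one $\ell_i$ and at most one $\ell_j'$ is positive. Hence these polytopes partition $K\times K'$.

Let $G_\omega:=\bigcup_iA_i$. Changing $\omega_{ij}$ changes $G_\omega$ on the set $(K\times K')\cap\{\ell_j'<\ell_i<2\ell_j'\}$. These sets are disjoint for different pairs $(i,j)$, and they all have the same positive volume, which depends only on $d$. The box has volume at most

$$Cn^{2+2/m_1+2/m_2}\le Cn^{2+8/(d-3)}.$$

Map the box affinely onto $Q$. By the Varshamov–Gilbert bound, there are $2^{n^2/8}$ sets $G_\omega$ whose pairwise symmetric differences have measure at least $cn^{-8/(d-3)}$. The functions $cn^{-\alpha}\mathbf 1_{G_\omega}$ belong to $\Sigma_{Cn}^{\mathrm P}$, and hence to $\mathcal U_p^\alpha(\mathrm P)$ if $c$ is small. Their mutual $L_q$ distances are at least $c'n^{-\alpha-\gamma}$. Take the least $n$ with $n^2>8N$. ∎

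Together with Theorem 3.2, this separates the methods by their information content. When $d\ge4$ and $\alpha>\gamma$, no coder at all can match the approximation rate of general convex partitions. For triangulations, BSP trees, power diagrams and geometric wavelets, the rate can always be matched in $L_q$, $q<p$.

Two matters are left unsettled here. First, for type P and $d\ge3$ we have not found the exact range of $\alpha$ in which (1.3) holds. For $d\ge4$ its endpoint lies between $\frac2{d-1}(\frac1q-\frac1p)$ and $\frac8{q(d-3)}$, and for $d=3$ we have proved only the lower of these bounds. Second, our results concern description length and not running time. The frames are transmitted by an explicit procedure, but the lists attached to them, and the sets $\mathcal C_N$, come from covering arguments. Nor do we address how to find a good partition for a given function, for instance by the greedy search of [11, 21].

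## REFERENCES

[1] M. Ajtai, V. Chvátal, M. Newborn, and E. Szemerédi, *Crossing-free subgraphs*, Ann. Discrete Math., 12 (1982), pp. 9–12.

[2] D. Alani, A. Averbuch, and S. Dekel, *Image coding with geometric wavelets*, IEEE Trans. Image Process., 16 (2007), pp. 69–77.

[3] M. Sh. Birman and M. Z. Solomjak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2 (1967), pp. 295–317.

[4] E. M. Bronshtein, *$\varepsilon$-entropy of convex sets and functions*, Siberian Math. J., 17 (1976), pp. 393–398.

[5] B. Carl, *Entropy numbers, s-numbers, and eigenvalue problems*, J. Funct. Anal., 41 (1981), pp. 290–306.

[6] V. Chandrasekaran, M. Wakin, D. Baron, and R. Baraniuk, *Representation and compression of multidimensional piecewise functions using surflets*, IEEE Trans. Inform. Theory, 55 (2009), pp. 374–400.

[7] A. Cohen, W. Dahmen, I. Daubechies, and R. DeVore, *Tree approximation and optimal encoding*, Appl. Comput. Harmon. Anal., 11 (2001), pp. 192–226.

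[8] A. Cohen, N. Dyn, F. Hecht, and J.-M. Mirebeau, *Adaptive multiresolution analysis based on anisotropic triangulations*, Math. Comp., 81 (2012), pp. 789–810.

[9] A. Cohen and J.-M. Mirebeau, *Adaptive and anisotropic piecewise polynomial approximation*, in Multiscale, Nonlinear and Adaptive Approximation, Springer, Berlin, 2009, pp. 75–135.

[10] M. Csikós, N. H. Mustafa, and A. Kupavskii, *Tight lower bounds on the VC-dimension of geometric set systems*, J. Mach. Learn. Res., 20 (2019), paper 81.

[11] S. Dekel and D. Leviatan, *Adaptive multivariate approximation using binary space partitions and geometric wavelets*, SIAM J. Numer. Anal., 43 (2005), pp. 707–732.

[12] L. Demaret, F. Friedrich, V. Liebscher, and G. Winkler, *Complexity $L^0$-penalized M-estimation: Consistency in more dimensions*, Axioms, 2 (2013), pp. 311–344.

[13] D. Donoho, *Wedgelets: Nearly minimax estimation of edges*, Ann. Statist., 27 (1999), pp. 859–897.

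[14] R. M. Dudley, *Uniform Central Limit Theorems*, Cambridge University Press, Cambridge, UK, 1999.

[15] D. Haussler, *Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension*, J. Combin. Theory Ser. A, 69 (1995), pp. 217–232.

[16] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, New York, 1948, pp. 187–204.

[17] V. King, *A simpler minimum spanning tree verification algorithm*, Algorithmica, 18 (1997), pp. 263–270.

[18] D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math., 41 (1982), pp. 167–172.

[19] J. Komlós, *Linear verification for spanning trees*, Combinatorica, 5 (1985), pp. 57–65.

[20] P. Massart, *Concentration Inequalities and Model Selection*, Lecture Notes in Math. 1896, Springer, Berlin, 2007.

[21] H. Radha, M. Vetterli, and R. Leonardi, *Image compression using binary space partitioning trees*, IEEE Trans. Image Process., 5 (1996), pp. 1610–1624.

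[22] W. Samotij, *Counting independent sets in graphs*, European J. Combin., 48 (2015), pp. 5–18.

[23] V. N. Temlyakov, *Nonlinear Kolmogorov widths*, Math. Notes, 63 (1998), pp. 785–795.

[24] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
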